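# The Space Needed to Estimate Maximum Coverage in Random-Arrival Set Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In *maximum coverage*, the input is $m$ subsets of $\{1,\ldots,n\}$, and OPT is the largest number of elements that $k$ of them can cover. In the set-streaming model, constant approximation factors are achievable in space polylogarithmic in $m$ and $n$, but at least linear in $k$. That dependence is natural for an algorithm that must name $k$ sets. We ask whether it remains when the algorithm need only *estimate* OPT and the sets arrive in random order. It does, and our results are as follows.

- For all fixed $\alpha,\gamma>0$, all large $k$ and all $m\ge k^{1+\gamma}$, estimating OPT within factor $\alpha$ in $p$ random-arrival passes requires $\Omega(k\log m/p)$ bits. For one pass, this is as much as it takes to write down a solution.
- One arbitrary-arrival pass with $O_\varepsilon(k\log m+\log n)$ bits achieves factor $1/2-\varepsilon$. The one-pass lower bound is therefore tight up to a constant for every fixed $\alpha<1/2$, provided $\log n=O(k\log m)$.
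- For small $\alpha$, the one-pass trade-off is almost linear. If $\alpha\le1/4$, then $O(\lceil\alpha k\rceil\log m+\log n)$ bits suffice. For each fixed $\delta>0$, $\Omega(\alpha^{1+\delta}k\log m)$ bits are needed once $\alpha^{1+\delta}k$ is large and $m$ is at least a suitable power of $k$.

The main tool concerns classical communication protocols with any number of rounds. If a short protocol accepts with a probability that depends only on the size of the intersection of its inputs, then the finite differences of that probability at zero decay exponentially in their order, for orders up to the length of the protocol.

**2012 ACM Subject Classification** Theory of computation → Random order and robust communication complexity

**Keywords and phrases** Maximum Coverage, Value Estimation, Random Arrival, Set Disjointness, Moment Matching

## 1 Introduction

An instance of maximum coverage consists of an integer $k$ and sets $S_1,\ldots,S_m\subseteq[n]$, not necessarily distinct. We write OPT for the largest size of a union of $k$ of the sets. In the *set-streaming* model, the sets are listed one after another, each with an ID in $[m]$. Their order is chosen by an adversary (*arbitrary arrival*) or uniformly at random (*random arrival*). A multi-pass algorithm sees the same order in every pass. We assume that $n$, $m$ and $k$ are known and that $m\ge\max(k,2)$. Logarithms are base 2.

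Warneke, Choudhury and Wirth [21] showed that random arrival improves the approximation factor available to *low-space* algorithms. Their definition of low space restricts the dependence on $m$ and $n$, but leaves the dependence on $k$ free. They also point out that the lower bounds they discuss hold for the task of estimating OPT. For set streams, however, those bounds concern only factors above $1/2$. Below $1/2$, the evident reason to spend $k$ words of memory is the length of the output, and an estimate is a single number. We therefore ask:

> *Can OPT be estimated in space sublinear in $k$, at least under random arrival?*

There are reasons to expect a positive answer. In polylogarithmic space we can find the size of the largest set and estimate the size of the union of all the sets, which handles both $k=1$ and $k=m$. Estimation is cheaper than search for streaming set cover [2]. Moreover, the size of a maximum matching can be estimated within a constant factor from randomly ordered edges using $O(\log^2 n)$ bits [9], exponentially less than the matching itself may occupy.

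We show that the answer is negative. Throughout, an *$\alpha$-estimator* is an algorithm that, on every instance, returns a number in $[\alpha\cdot\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. The probability is over its coins and, under random arrival, the order.

### 1.1 Related work

Table 1 compares our bounds with earlier ones.

**Set-streaming.** McGregor and Vu [17] combined subsampling with the thresholding method of Badanidiyuru et al. [3] to obtain factor $1/2-\varepsilon$ in $\tilde O(k\varepsilon^{-3})$ space, where $\tilde O$ hides factors polylogarithmic in $m$ and $n$. Under random arrival, Warneke et al. [21] approached $1-1/e$ in space quadratic in $k$. Chakrabarti, McGregor and Wirth [8] reduced this to $\tilde O_\varepsilon(k)$.

For large $k$, exceeding $1/2$ by a constant under arbitrary arrival [10], or $1-1/e$ under random arrival [17], takes $\Omega(mk^{-3})$ space. Hardness for much smaller factors is known when sets can also be deleted [1]. Without deletions, we know of no earlier lower bound that rules out a polylogarithmic-space estimator for any fixed $\alpha<1/2$, even under arbitrary arrival.

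**Edge-streaming.** When set-element pairs arrive separately, Indyk and Vakilian [12] showed that estimation takes $\tilde\Theta(\alpha^2m)$ space. For fixed $\alpha$, nearly linear space remains necessary under random arrival [21]. The hard instances have $k=1$, a case that is trivial for set streams.

**Table 1** Single-pass bounds for set streams. The earlier algorithms return a solution. Our bounds are in bits and hold under the conditions of the theorems cited.

| Arrival | Factor | Space | Ref. |
|---|---|---|---|
| Arbitrary | $1/2-\varepsilon$ | $\tilde O(k\varepsilon^{-3})$ | [17] |
| Random | $1-1/e-\varepsilon-o(1)$ | $\tilde O(k^2\varepsilon^{-3})$ | [21] |
| Random | $1-1/e-\varepsilon$ | $\tilde O_\varepsilon(k)$ | [8] |
| Arbitrary | $>1/2$ | $\Omega(mk^{-3})$ | [10] |
| Random | $>1-1/e$ | $\Omega(mk^{-3})$ | [17] |
| Random | Any fixed $\alpha>0$ | $\Omega(k\log m)$ | **Theorem 1** |
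| Random | $\alpha\le1/2$ | $\Omega_\delta(\alpha^{1+\delta}k\log m)$ | **Theorem 2** |
| Arbitrary | $1/2-\varepsilon$ | $O_\varepsilon(k\log m+\log n)$ | **Theorem 3** |
| Arbitrary | $\alpha\le1/4$ | $O(\lceil\alpha k\rceil\log m+\log n)$ | **Theorem 3** |

### 1.2 Our contributions

**Hardness.** Our lower bounds count only the memory kept between consecutive sets. They allow unlimited computation and free access to a random string.

▶ **Theorem 1.** *Fix $\alpha\in(0,1)$ and $\gamma>0$. For all sufficiently large $k$, all $m\ge k^{1+\gamma}$ and all $p\ge1$, every $p$-pass $\alpha$-estimator for random-arrival set streams uses $\Omega(k\log m/p)$ bits. This holds for a universe of size $n=O(k\log m)$, even if all sets have the same size.*

The next result lets $\alpha$ tend to zero.

▶ **Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\alpha,\delta\in(0,1/2]$, and suppose that $k\ge\delta^{-C}\alpha^{-1-\delta}$ and $\log m\ge\delta^{-C}\log k$. Then, for some $n=O(\alpha^{-1}k\log m)$, every $p$-pass $\alpha$-estimator for random-arrival set streams uses at least $\delta^C\alpha^{1+\delta}k\log m/p$ bits.*

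For example, fix $\delta$, take $\alpha=k^{-1+\delta}$, and let $m$ be a suitable power of $k$. Then $n$ is polynomial in $k$, and the space must be $\Omega(k^{\delta^2}/p)$. So the size of the largest set, which is a $1/k$-estimate, cannot be improved by a factor $k^{\delta}$ with polylogarithmic space and passes.

**A matching algorithm.** Known techniques, arranged to avoid all extra logarithms, give the following.

▶ **Theorem 3.** *For every fixed $\varepsilon>0$, there is a one-pass $(1/2-\varepsilon)$-estimator for arbitrary-arrival set streams that uses $O_\varepsilon(k\log m+\log n)$ bits, including its random bits. When it succeeds, it also returns at most $k$ sets whose coverage is at least the estimate. For every $\alpha\le1/4$, there is a one-pass $\alpha$-estimator using $O(\lceil\alpha k\rceil\log m+\log n)$ bits.*

Fix $\alpha<1/2$, let $k$ and $m$ be as in Theorem 1, and let $n$ lie between a large multiple of $k\log m$ and $m^k$. The one-pass space complexity of $\alpha$-estimation is then $\Theta(k\log m)$ under either arrival order. Choosing $\delta=1/\log(2/\alpha)$ in Theorem 2 shows that, in the range covered by that choice, the second bound of Theorem 3 is optimal up to $\mathrm{polylog}(1/\alpha)$. We do not claim that the dependence on $p$ is optimal.

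**Communication.** Let Alice hold $x\in\{0,1\}^N$ and Bob hold $y\in\{0,1\}^N$. A public-coin protocol has *profile* $\varphi$ if it accepts every pair $(x,y)$ with probability exactly $\varphi(|x\wedge y|)$. The output counts as part of the transcript. Write $\Delta_w\varphi(j)=\varphi(j+w)-\varphi(j)$ and $\Delta=\Delta_1$.

▶ **Theorem 4** (Smoothness). *Suppose that a protocol with any number of rounds communicates at most $c$ bits and has profile $\varphi$. If $\lambda\ge1$ and $N\ge2^{70}\lambda^{12}c$, then $|\Delta^t\varphi(0)|\le\lambda^{-t}$ for every integer $1\le t\le c$.*

The case $t=1$ is the linear lower bound for unique disjointness [19, 4], whose sharp dependence on the advantage is due to Braverman and Moitra [7]. For larger $t$, the theorem is a form of XOR lemma. Yu's general XOR lemma [22] yields a statement of this kind for a constant number of rounds. Razborov's polynomial approximation of profiles [20] allows any number of rounds, but it also holds for quantum protocols, so it cannot reach communication linear in $N$.

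Our proof borrows the random partition of coordinates from [19, 4] and applies hypercontractivity much as it is applied to one-way protocols in [5]. Like Klauck's direct product theorem [16], it exploits the behaviour of the protocol on inputs with additional intersections. The reduction to streams combines moment matching, familiar from distribution testing [18], with a hybrid argument over positions, as in [14].

## 2 Estimation in $O(k\log m+\log n)$ Bits

In this section, we prove Theorem 3. We run the threshold algorithm [3, 17] on a sketch of the universe. Hash seeds are generated by an expander walk, a device that Błasiok [6] used for distinct elements. Kazemi et al. [15] removed the logarithmic cost of guessing OPT in the oracle model; here we do so by starting large guesses late. Assume that $\varepsilon\le1/8$ is rational.

A *segment* is a contiguous part of the stream. Its *pieces* are the parts of sets that it contains, so only its first and last pieces can be incomplete. Its *optimum* is the largest coverage of at most $k$ pieces. If the stream is cut into segments, then OPT is at most the sum of their optima.

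### 2.1 A single guess

For a guess $1\le v\le8n/\varepsilon$, we describe a subroutine $\mathcal A_v$ that may start anywhere in the stream, using fresh randomness.

**The sketch.** Let $\xi\in[\varepsilon/(2v),\varepsilon/v]$ be a power of two. Take a pairwise independent family of functions $h:[n]\to\{0,1\}$ with $\mathbb P[h(e)=1]=\xi$ and seeds of $O(\log(n/\varepsilon))$ bits. Choose $h_1,\ldots,h_\rho$ by a random walk on an explicit constant-degree expander over the seeds. The walk takes $O(\rho+\log(n/\varepsilon))$ bits to store. Define the monotone submodular function
$$f(X)=\frac{|\{i\in[\rho]:h_i(e)=1\text{ for some }e\in X\}|}{\xi\rho}.$$

A single function hits $X$ with probability at most $\xi|X|$. If $|X|\ge v$, this probability is at least $(1-\varepsilon)\xi v$, by inclusion-exclusion on $\lceil v\rceil$ elements of $X$. By the expander Chernoff bound [11], the fraction of the $h_i$ that hit $X$ is within $\varepsilon^2/2\le\varepsilon\xi v$ of this probability, except with probability $2\exp(-\Omega(\varepsilon^4\rho))$.

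Consider the unions $X$ of at most $k$ pieces of a segment beginning where $\mathcal A_v$ starts. There are at most $mn(m+1)^k$ of them. Hence some $\rho=O_\varepsilon(k\log m+\log n)$ ensures that, with probability at least $2/3$, all these unions satisfy
$$f(X)\le|X|+\varepsilon v,\qquad\text{and}\qquad |X|\ge v\ \Rightarrow\ f(X)\ge(1-2\varepsilon)v,\tag{1}$$
simultaneously for the $O_\varepsilon(\log n)$ guesses used below. We assume this event from now on.

**The threshold rule.** Put $\theta=(1/2-\varepsilon)v$. Let $K$ be the union of the pieces accepted so far, and let $S$ be the part of the current set that $\mathcal A_v$ has read. Each is represented by the $\rho$-bit vector of functions that hit it.

After each element, if $f(K\cup S)\ge\theta$, then $\mathcal A_v$ *finishes* and returns the IDs of the accepted pieces and of $S$. If it reaches the end of a set without finishing, it accepts $S$ when $f(K\cup S)-f(K)\ge\theta/k$.

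▶ **Lemma 5.** *If $\mathcal A_v$ finishes, it returns at most $k$ sets, which cover at least $(1/2-2\varepsilon)v$ elements. Until it finishes, the segment it has read has optimum less than $v$.*

**Proof.** We always have $f(K)<\theta$, so fewer than $k$ pieces are accepted. The coverage bound follows from (1).

Suppose that $\mathcal A_v$ has not finished. Every piece other than the latest piece $S$ either lies in $K$ or had marginal gain below $\theta/k$ when it was rejected. By submodularity, a union $X$ of at most $k$ pieces has $f(X)\le f(K\cup S)+\theta<(1-2\varepsilon)v$. Then (1) gives $|X|<v$. ◀

### 2.2 Scheduling the guesses

The guesses are $v_i=(1+\varepsilon)^i$ for $i\ge0$. Let $g=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil$. We run $g$ threads in parallel. Thread $i\in\{0,\ldots,g-1\}$ runs the guesses $v_i,v_{i+g},v_{i+2g},\ldots$ in turn, starting each when its predecessor finishes. A finished guess is at most $4n$ by Lemma 5, so no guess above $8n/\varepsilon$ is started unless (1) fails, in which case we abort.

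We keep the solution of the largest finished guess $v^*$ and report $(1/2-2\varepsilon)v^*$. If no guess finishes, Lemma 5 with $v=1$ shows that $\mathrm{OPT}=0$, and we report 0.

**Approximation factor.** By Lemma 5, the estimate is at most the coverage of the returned sets. The segment consumed by a finished guess $v$ has optimum below $v+1\le2v$. So if a thread ends the stream in the unfinished guess $v$, then
$$\mathrm{OPT}\le v+2v(\varepsilon+\varepsilon^2+\cdots)\le(1+4\varepsilon)v.$$
The thread containing $(1+\varepsilon)v^*$ ends in a guess no larger than $(1+\varepsilon)v^*$. The estimate is therefore at least $(1/2-5\varepsilon)\mathrm{OPT}$, and we rescale $\varepsilon$.

**Space consumption.** Each of the $O_\varepsilon(1)$ threads stores a guess, an expander walk, two $\rho$-bit vectors and at most $k$ IDs. This totals $O_\varepsilon(k\log m+\log n)$ bits.

Finally, for $\alpha\le1/4$, run the $1/4$-estimator with budget $k'=\lceil4\alpha k\rceil\le k$. The best $k'$ sets cover at least $(k'/k)\mathrm{OPT}$ elements, so the result is an $\alpha$-estimate. Theorem 3 follows.

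## 3 Short Protocols Have Smooth Profiles

In this section, we prove Theorem 4.

### 3.1 Preliminaries: A random Fourier coefficient

For $f:\{0,1\}^{N'}\to\{0,1\}$ and $V\subseteq[N']$, let $\hat f(V)=\mathbb E_x[f(x)(-1)^{\sum_{i\in V}x_i}]$. If $f$ has mean $\mu$, the hypercontractive inequality in the form used by Kahn, Kalai and Linial [13] states that
$$\sum_V\theta^{|V|}\hat f(V)^2\le\mu^{2/(1+\theta)}\qquad\text{for all }\theta\in[0,1].\tag{2}$$

▶ **Lemma 6.** *Let $\kappa,M\ge1$ be integers, let $\eta=2^{-\kappa}$, and suppose that $N'\ge4\kappa M^2$. If $0\le\ell\le\kappa$ and $V$ is a uniformly random $\ell$-subset of $[N']$, then*
$$\big(\mathbb E\,\hat f(V)^2\big)^{1/2}\le(\mu+\eta)M^{-\ell}.$$

**Proof.** The case $\ell=0$ is immediate. Otherwise take $\theta=\ell/\kappa$. The right side of (2) is at most $(\mu+\eta)^2\eta^{-2\theta}=(\mu+\eta)^24^\ell$. Thus $\sum_{|V|=\ell}\hat f(V)^2\le(\mu+\eta)^2(4\kappa/\ell)^\ell$. Now divide by $\binom{N'}{\ell}\ge(N'/\ell)^\ell$. ◀

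### 3.2 Proof of Theorem 4

Set $M=\lceil2^{22}\lambda^4\rceil$, $\kappa=Mc$ and $\eta=2^{-\kappa}$. We have $N\ge9M^3c$. By fixing surplus coordinates to zero, we may assume that $N=8M^3c+Mt$.

**The random partition.** Partition $[N]$ uniformly at random into sets $A$ and $B$ of size $4M^3c$ each, and $t$ groups of size $M$. Let $I$ be the union of the groups. Given the partition, let $T$ and $T'$ be independent uniformly random *transversals*, that is, sets with one coordinate from each group.

Once its coins are fixed, the protocol partitions the inputs into at most $2^c$ rectangles $R$, each either accepting or rejecting. Write the indicator of $R$ as $g(x)h(y)$, with $g$ and $h$ Boolean. For $W\subseteq I$, define:

- $G(W)$ as the mean of $g$ when $x$ is uniform on $A$, one on $W$, and zero elsewhere;
- $H(W)$ as the mean of $h$ when $y$ is uniform on $B$, one on $W$, and zero elsewhere.

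Let $G^*=\eta+2^{-|I|}\sum_{W\subseteq I}G(W)$ and $\partial_TG=\sum_{W\subseteq T}(-1)^{|T\setminus W|}G(W)$. Define $H^*$ and $\partial_TH$ likewise, and set
$$X_T=\frac{|\partial_TG|}{G^*},\qquad Y_T=\frac{|\partial_TH|}{H^*},\qquad \langle F\rangle=\mathbb E\sum_RG^*H^*F.$$
The expectation is over the coins, the partition, $T$ and $T'$. Note that the weights $G^*H^*$ do not depend on $T$ or $T'$.

Because the rectangles partition all inputs, any distributions for $x$ and $y$ satisfy $\sum_R\mathbb E[g]\,\mathbb E[h]=1$. Since $2^c\eta\le1$, it follows that
$$\langle1\rangle\le4\qquad\text{and}\qquad\sum_R(\mathbb E[g]+\eta)\,\mathbb E[h]\le2.\tag{3}$$

The inputs that define $G(W)$ and $H(W')$ intersect exactly in $W\cap W'$. Therefore
$$\mathbb E\sum_{R\text{ accepting}}\partial_TG\cdot\partial_TH=\sum_{W,W'\subseteq[t]}(-1)^{|W|+|W'|}\varphi(|W\cap W'|)=\Delta^t\varphi(0).$$
For the last equality, each coordinate shifts the argument of $\varphi$ by one when it lies in both sets, and its other three states have total sign $-1$. Consequently,
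$$|\Delta^t\varphi(0)|\le\langle X_TY_T\rangle.\tag{4}$$

We bound the right side by interpolating between two estimates. The first says that the product is small when the players use independent transversals. The second bounds a higher moment when they use the same one.

▷ **Claim 7.** $\langle X_TY_{T'}\rangle\le2(8/M)^t$.

*Proof.* The left side equals $\mathbb E\sum_R|\partial_TG|\,|\partial_{T'}H|$. Let $V=T\setminus T'$ and $\ell=|V|$. Condition on the coins and on the sets $B$, $T'$, $T\cap T'$ and $I\setminus V$. This fixes $\ell$ and $A\cup V$. By symmetry, $V$ is a uniformly random $\ell$-subset of $A\cup V$.

For $W\subseteq T\cap T'$, let $f_W$ be the function on $\{0,1\}^{A\cup V}$ obtained from $g$ by setting $W$ to one and the other coordinates outside $A\cup V$ to zero. Let $\mu_W$ be its mean. Grouping the terms of $\partial_TG$ by their intersection with $T\cap T'$ gives
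$$|\partial_TG|\le\sum_{W\subseteq T\cap T'}2^\ell|\hat f_W(V)|,\qquad\text{while}\qquad|\partial_{T'}H|\le\sum_{W'\subseteq T'}H(W').$$
The conditioning fixes $f_W$. It also fixes each $H(W')$, since Bob's input is zero throughout $A\cup V$. By Lemma 6 and (3), the conditional expectation is at most
$$\sum_{W,W'}2^\ell M^{-\ell}\sum_R(\mu_W+\eta)H(W')\le2\cdot4^tM^{-\ell}.$$
The transversals agree in each group independently with probability $1/M$. Hence $\mathbb E\,M^{-\ell}\le(2/M)^t$, and the claim follows. ◁

▷ **Claim 8.** $\langle(X_TY_T)^{3/2}\rangle\le2\cdot2^{7t}$.

*Proof.* We have $2(X_TY_T)^{3/2}\le X_T^2Y_T+X_TY_T^2$. By symmetry between the players, it suffices to bound $\langle X_T^2Y_T\rangle$. By Cauchy–Schwarz,
$$\langle X_T^2Y_T\rangle\le2^t\,\mathbb E\sum_{W,W'\subseteq T}\sum_R\frac{G(W)^2H(W')}{G^*}.\tag{5}$$
Let $U=I\setminus T$, and condition on the coins, $B$ and $T$. This fixes $A\cup U$ and each $H(W')$, while $U$ is a uniformly random $(M-1)t$-subset of $A\cup U$.

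Fix $W$. Let $f$ be the function on $\{0,1\}^{A\cup U}$ obtained from $g$ by setting $W$ to one and $B\cup(T\setminus W)$ to zero, and let $\mu$ be its mean. Then
$$G^*\ge2^{-t}(\mu+\eta)\qquad\text{and}\qquad G(W)=\sum_{V\subseteq U}\hat f(V).$$
List $U$ in random order, so that every set of $\ell$ positions holds a uniformly random $\ell$-subset of $A\cup U$. As $|U|\le\kappa$, Lemma 6 and the triangle inequality in $L^2$ give
$$\big(\mathbb E\,G(W)^2\big)^{1/2}\le(\mu+\eta)\sum_\ell\binom{|U|}{\ell}M^{-\ell}\le(\mu+\eta)e^t.$$
By (3), each of the $4^t$ pairs $(W,W')$ contributes at most $2\cdot2^te^{2t}$ to the expectation in (5). Thus $\langle X_T^2Y_T\rangle\le2(16e^2)^t\le2\cdot2^{7t}$. ◁

**Combining the claims.** Let $Z=X_TY_T$. For fixed coins, partition and rectangle, Cauchy–Schwarz gives $\mathbb E_T\,Z^{1/2}\le(\mathbb E_TX_T\cdot\mathbb E_{T'}Y_{T'})^{1/2}$. A second application, with (3) and Claim 7, gives
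$$\langle Z^{1/2}\rangle^2\le\langle1\rangle\langle X_TY_{T'}\rangle\le8(8/M)^t.$$
A third application, with Claim 8, gives
$$\langle Z\rangle^4\le\langle Z^{1/2}\rangle^2\langle Z^{3/2}\rangle^2\le32\,(2^{17}/M)^t\le(2^{22}/M)^t\le\lambda^{-4t}.$$
Together with (4), this proves Theorem 4.

## 4 Hardness Results for Random Arrival

In this section, we prove Theorems 1 and 2. Every set in the hard instance lies mostly within a small hidden core, so its value depends on how many elements it has outside the core. An ordinary set has fewer than $q$ such elements. A YES instance also contains about $2k$ sets with $J\gg q$ of them.

By Theorem 4, the effect of one of these valuable sets on a small-space algorithm is very close to a fixed signed combination of the effects of ordinary sets. When $m$ is large, we can cancel that effect by adjusting the frequencies of the ordinary sets.

### 4.1 Constructing the stream

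Let $k\ge100$, and let $q$ and $J$ be positive integers with
$$6q/\alpha\le J\le kq/2.\tag{6}$$
Put $d=kq$ and $n=2d+kJ$. Choose a uniformly random *exterior* $E\subseteq[n]$ of size $kJ$. The remaining $2d$ elements form the *core*. For $0\le j\le d$, a *$j$-set* is a uniformly random $d$-subset of $[n]$ with exactly $j$ elements in $E$.

In the *exterior game*, Alice holds a set $E$ of size $kJ$ and Bob holds a set $S$ of size $d$. A protocol for this game has profile $\varphi$ if it accepts every input with probability $\varphi(|S\cap E|)$.

▶ **Lemma 9.** *Let $\beta_0,\ldots,\beta_{q-1}$ be reals with $\sum_j\beta_j=1$ and $2kq\sum_j|\beta_j|\le m$. Suppose that there is a $p$-pass, $s$-bit $\alpha$-estimator for random-arrival streams with parameters $n,m,k$. Then some protocol for the exterior game communicates at most $2ps+1$ bits and has a profile $\varphi$ with*
$$\varphi(J)-\sum_{j<q}\beta_j\varphi(j)\ge\frac1{8k}.$$

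**Proof.** Let $\pi_0$ be uniform on $\{0,\ldots,q-1\}$. Define
$$\pi_1(J)=\frac{2k}m,\qquad\pi_1(j)=\frac1q-\frac{2k}m\beta_j\quad(0\le j<q).$$
The assumptions on the $\beta_j$ make $\pi_1$ a probability distribution.

Given $E$, generate $m$ sets independently, each by drawing $j$ and then a $j$-set. We draw $j$ from $\pi_0$ in the NO case and from $\pi_1$ in the YES case. Assign the IDs by an independent random permutation. The sets are exchangeable, so conditional on the instance, their order is uniformly random. Say that the estimator *accepts* if it returns at least $3kq$.

In the NO case, $\mathrm{OPT}\le2d+k(q-1)<3kq$. The estimator therefore accepts with probability at most $1/3$.

In the YES case, a Chernoff bound shows that there are at least $k$ $J$-sets, except with probability $e^{-k/4}$. The first $k$ of them cover at least $(1-1/e)kJ$ exterior elements in expectation, and changing one of them changes this number by at most $J$. By the bounded differences inequality, they cover at least $kJ/2$, except with probability $e^{-k/30}$. So with probability at least $0.95$, we have $\alpha\cdot\mathrm{OPT}\ge3kq$ by (6). The two acceptance probabilities thus differ by at least $0.95\cdot\frac23-\frac13>\frac14$.

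Let $\varphi_i(j)$ be the acceptance probability when the sets before position $i$ use $\pi_1$, those after it use $\pi_0$, and position $i$ holds a $j$-set. Switching from $\pi_0$ to $\pi_1$ one position at a time gives
$$\frac14\le\sum_{i=1}^m\frac{2k}m\Big(\varphi_i(J)-\sum_{j<q}\beta_j\varphi_i(j)\Big).$$
Hence some $\varphi_i$ satisfies the required inequality.

It remains to realise $\varphi_i$ as a profile. The players apply a public random permutation to $[n]$, which makes $(E,S)$ uniform among pairs with the same intersection size. They also choose the IDs and the estimator's coins publicly. Alice generates every set except the one at position $i$, where Bob supplies $S$. In each pass, the memory state travels to Bob and back. Finally, Alice announces whether the estimator accepts. ◀

### 4.2 Extrapolating a profile

▶ **Lemma 10.** *Suppose that a protocol for the exterior game communicates at most $c$ bits and has profile $\varphi$, and that $d\ge2^{72}Dc$ for some $D\ge1$. Let $a,t,w$ be positive integers with $t\le c$ and $w\le D$. Let $u$ be an integer with $0\le u\le at$ and $wu\le d/2$. Then*
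$$\Big|\varphi(wu)-\sum_{i<t}b_i\varphi(wi)\Big|\le(ea)^t(w/D)^{t/12},$$
*where the reals $b_i$ depend only on $u$ and $t$, sum to 1, and satisfy $\sum_i|b_i|\le(2ea)^t$.*

**Proof.** We first show that
$$|\Delta_w^t\varphi(j)|\le(w/D)^{t/12}\qquad\text{for }0\le j\le d/2.\tag{7}$$
Let $N=\lfloor d/(2w)\rfloor\ge2^{70}(D/w)c$. Given $x,y\in\{0,1\}^N$, the players reserve three blocks of $w$ elements for each coordinate $i$. Alice takes the first block if $x_i=1$ and the second otherwise. Bob takes the first block if $y_i=1$ and the third otherwise. Both add the same $j$ further elements. They then pad their sets to sizes $kJ$ and $d$ with disjoint sets of fresh elements.

This is possible because $Nw+j\le d\le kJ$, and the construction uses $kJ+d+Nw-j\le n$ elements in all. The resulting sets intersect in $j+w|x\wedge y|$ elements. We obtain a protocol on $N$-bit inputs with profile $z\mapsto\varphi(j+wz)$, and Theorem 4 with $\lambda=(D/w)^{1/12}$ gives (7).

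Now use Newton's formula with remainder:
$$\varphi(wu)=\sum_{i<t}\binom ui\Delta_w^i\varphi(0)+\sum_{z=0}^{u-t}\binom{u-1-z}{t-1}\Delta_w^t\varphi(wz).$$
Expanding the first sum defines the $b_i$. They sum to 1 because the first sum is exact for constant functions, and $\sum_i|b_i|\le\sum_{i<t}\binom ui2^i\le(2ea)^t$. The coefficients in the second sum total $\binom ut\le(ea)^t$, so (7) gives the error bound. ◀

**Proof of Theorem 1.** Set
$$a=\lceil6/\alpha\rceil,\qquad q=\left\lfloor\frac{\log(m/(2k))}{\log(4ea)}\right\rfloor,\qquad J=aq.$$
Since $m\ge k^{1+\gamma}$, for large $k$ we have $q=\Theta(\log m)$, and (6) holds. Thus $n=O(k\log m)$. As $q=\Omega(\log k)$, there is a constant $D=D(\alpha,\gamma)$ with $(eaD^{-1/12})^q\le k^{-2}$. Let $c=\lfloor d/(2^{72}D)\rfloor$, which is at least $q$ for large $k$.

Apply Lemma 10 with $w=1$, $t=q$ and $u=J$, and call the coefficients $\beta_j$. They approximate $\varphi(J)$ within $k^{-2}<1/(8k)$ for the profile $\varphi$ of every protocol with at most $c$ bits. They also satisfy
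$$2kq\sum_j|\beta_j|\le2k(4ea)^q\le m.$$
Lemma 9 now forces $2ps+1>c$, so $s=\Omega(k\log m/p)$. ◀

### 4.3 Small approximation factors

A single extrapolation needs $D$ to exceed $a^{12}$, which loses a large power of $\alpha$. To avoid this loss, we pass from $J$ to $\{0,\ldots,q-1\}$ through a sequence of increasingly fine grids. The order of extrapolation doubles at each step, so that the new error is small enough to absorb all the coefficients accumulated before it.

**Proof of Theorem 2.** All implicit constants in this proof are absolute, and $C$ is chosen large compared with them. Let $L=\log(1/\alpha)\ge1$ and $L'=\lceil L\rceil+3$.

*Choosing the scales.* Define
$$\sigma_0=300+\lceil\delta L/2\rceil,\qquad\sigma_i=\min\{\sigma_{i-1}+\lfloor\sigma_{i-1}/100\rfloor,\ \sigma_0+L'+i\},$$
and stop at the first index $r$ with $\sigma_r=\sigma_0+L'+r$. Each step before the last increases $\sigma$ by at least 3, and by a factor of at least $1+1/150$. The last step increases it by at least 2.

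From $3(r-1)\le\sigma_{r-1}-\sigma_0<L'+r-1$ we get $\sigma_{r-1}<\sigma_0+\frac32L'$. Since $L'=O(\sigma_0/\delta)$, it follows that
$$\sigma_r=O(L),\qquad\sigma_r=O(\sigma_0/\delta),\qquad2^r\le\delta^{-O(1)}.\tag{8}$$
Now set
$$D=2^{\sigma_r},\qquad t_0=\left\lfloor\frac{\log m}{2^{r+1}\sigma_r}\right\rfloor,\qquad t_i=2^it_0,\qquad w_i=2^{\sigma_r-\sigma_i},$$
and let $q=t_r$ and $J=w_0t_0=2^{L'}q$. By (8), $D\le\delta^{-O(1)}\alpha^{-1-\delta/2}$.

The hypothesis on $k$ gives $k\ge2^{72}D$ and $L\le\log k$. As $8/\alpha\le J/q\le16/\alpha$, it also gives (6). The hypothesis on $m$, with (8), gives $t_0\ge1$, and hence
$$q\ge\frac{\log m}{4\sigma_r},\qquad\sigma_0t_0\ge\delta^{O(1)}\log m\ge50\log k.\tag{9}$$
Since $q\le\log m$, we have $n=O(\alpha^{-1}k\log m)$. Let $c=\lfloor d/(2^{72}D)\rfloor\ge q$, and let $\varphi$ be the profile of any protocol with at most $c$ bits.

*Descending through the grids.* Start with the value $\varphi(J)$. Before step $i=1,\ldots,r$, we have a linear combination of values $\varphi(w_{i-1}u')$ with $0\le u'\le t_{i-1}$. Replace each of them using Lemma 10, with
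$$w=w_i,\qquad t=t_i,\qquad a=w_{i-1}/w_i,\qquad u=au'.$$
Since $a\ge2$, the products $w_it_i$ are non-increasing. All arguments are therefore at most $J\le d/2$, as the lemma requires.

We have $a\le2^{\sigma_i/100}$ and $\sigma_i\ge300$, so $2ea\le2^{\sigma_i/50}$. Step $i$ thus multiplies the sum of the absolute coefficients by at most $2^{\sigma_it_i/50}$. As $w_i/D=2^{-\sigma_i}$, each replacement has error at most $2^{\sigma_it_i(1/50-1/12)}$.

Because the orders double, $\sum_{1\le i'<i}\sigma_{i'}t_{i'}\le\sigma_it_i$. The absolute coefficients entering step $i$ therefore sum to at most $2^{\sigma_it_i/50}$, and the step adds error at most
$$2^{\sigma_it_i(2/50-1/12)}\le2^{-\sigma_it_i/25}.$$

Since $w_r=1$, we end with coefficients $\beta_0,\ldots,\beta_{q-1}$ that sum to 1 and do not depend on $\varphi$. By (9),
$$\Big|\varphi(J)-\sum_{j<q}\beta_j\varphi(j)\Big|\le\sum_{i\ge1}2^{-2^i\sigma_0t_0/25}\le k^{-2}<\frac1{8k}.$$
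Moreover, $\sum_j|\beta_j|\le2^{\sigma_rq/25}$, so
$$2kq\sum_j|\beta_j|\le k\,2^{\sigma_rq}\le k\sqrt m\le m.$$

*The space bound.* Lemma 9 again forces $2ps+1>c$. By (8) and (9),
$$ps=\Omega(kq/D)\ge\delta^{O(1)}\,\frac{\alpha^{1+\delta/2}}{L}\,k\log m.$$
Finally, $L\alpha^{\delta/2}=L\,2^{-\delta L/2}=O(1/\delta)$. Hence $ps\ge\delta^C\alpha^{1+\delta}k\log m$, as required. ◀
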